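# Self-Concordant Functions that Turn Convex Sets into Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

A constrained problem becomes an unconstrained problem on a Hadamard manifold when the interior of its feasible set carries a function whose Hessian metric is complete and nonpositively curved. Such functions were known for special sets, such as symmetric cones and the hypercube. We prove that every open convex set in $\mathbb R^n$ carries a smooth self-concordant one. Its sectional curvature is negative except at one point, and its central paths can be made $(1+\varepsilon)$-geodesic. Its barrier parameter, however, is infinite. We obtain a finite parameter on bounded convex sets with smooth boundary of positive Gauss curvature, and we show that in general a finite parameter is a rigid requirement. If a bounded convex set has a nonpositively curved self-concordant barrier whose Hessian is definable in an o-minimal structure, then every connected $C^3$ piece of its boundary with second fundamental form of constant rank is cylindrical. Hence no such definable barrier exists on a truncated second order cone, on the density matrices of order at least three, or on a bounded spectrahedron with irreducible determinant whose dimension exceeds the order of its matrices.

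**Keywords:** Self-Concordant Barriers, Hessian Metrics, Hadamard Manifolds, Semidefinite Optimization, O-minimal Structures, Proximal Point Methods.

## 1 Introduction

We consider the problem

$$\min_{x\in X} f(x), \tag{1.1}$$

where $X\subset\mathbb R^n$, $n\ge2$, is a closed convex set with nonempty interior $\Omega$. Papa Quiroz and Oliveira [17, Section 4.3] remove the constraint by giving $\Omega$ the Hessian of a barrier as a Riemannian metric. If this makes $\Omega$ a Hadamard manifold, with distance $d$, their convergence theory for Lojasiewicz and quasiconvex functions applies to the iteration

$$x^k\in\arg\min\{f(x)+(\lambda_k/2)\,d^2(x,x^{k-1}):x\in\Omega\}. \tag{1.2}$$

They do this for four sets: the orthant, the hypercube, the second order cone and the semidefinite cone. For a general $X$ they turn to Bregman distances. Their analysis of these uses the affinity of $x\mapsto\langle u,\exp_y^{-1}x\rangle$, which was later shown to characterize flat space [13]. This leaves the question of how far the first approach reaches. *Which convex sets are Hadamard manifolds for the Hessian of a barrier?*

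The question also belongs to interior point theory. Nesterov and Todd [15] studied the Hessian metric of a self-concordant barrier, found the geodesics of the standard cones, and showed that primal-dual central paths are $\sqrt2$-geodesic. Besides symmetric cones, every three-dimensional proper cone has a nonpositively curved barrier, by Calabi's estimate [4] applied to the canonical barrier [11]. Duistermaat [8] described the asymptotically hyperbolic behavior of barrier metrics near a smooth strongly convex boundary, and Totaro [24] studied the sign of the curvature for Hessians of homogeneous polynomials. Convexity is necessary: a simply connected complete Hessian manifold is a convex domain [22]. The question differs from that of [6], where the ambient space is already curved. It also differs from the "negative curvature" of [16], which is another condition on third derivatives.

Our main results are the following.

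1. **Existence** (Theorem 3.1). Every open convex set is a Hadamard manifold for the Hessian of an explicit smooth self-concordant function. This function has no finite barrier parameter. If the set is bounded and has smooth boundary of positive Gauss curvature, a finite parameter can be achieved (Theorem 3.2).

2. **Rigidity** (Theorem 4.1). Suppose a bounded convex set has a nonpositively curved barrier with finite parameter and definable Hessian. Then, on each connected $C^3$ piece of the boundary where the second fundamental form has constant rank, the rulings are parallel. For smooth definable boundary germs of constant rank this is the only restriction (Corollary 4.1).

Definability holds for all barriers given by algebraic, exponential and logarithmic formulas. Within that class, the second result shows that the Hadamard geometry of the semidefinite cone of order at least three is lost under the single constraint $\operatorname{Tr}X=1$, whatever barrier and finite parameter are used.

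Section 2 collects definitions and known facts. Section 3 proves the existence theorems. Section 4 proves the rigidity theorem and applies it to second order cone and semidefinite constraints. Section 5 shows that (1.2), in the metric of Theorem 3.1, reaches the optimal value of convex problems (1.1) even when all solutions lie on the boundary. Section 6 states what remains open.

## 2 Some Basic Facts on Self-Concordant Functions and Hadamard Spaces

Let $\Omega$ be open and convex, and let $F\in C^2(\Omega)$ have positive definite Hessian. Write $\|u\|_x^2=D^2F(x)(u,u)$, and let $d_F$ be the associated length distance. We use Renegar's definition, which is stable under limits.

**Definition 2.1** *$F$ is* self-concordant *if, whenever $x\in\Omega$ and $r=\|y-x\|_x<1$, we have $y\in\Omega$ and*

$$(1-r)\|u\|_x\le\|u\|_y\le(1-r)^{-1}\|u\|_x\quad\text{for all }u. \tag{2.1}$$

*It is a* barrier with parameter $\nu<\infty$*, or a $\nu$-barrier, if also $|dF(x)u|\le\sqrt\nu\,\|u\|_x$ for all $x$ and $u$.*

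A $C^3$ function is self-concordant exactly when it tends to $+\infty$ at $\partial\Omega$ and satisfies $|D^3F(u,v,w)|\le2\|u\|_x\|v\|_x\|w\|_x$; see [14] and [18, Section 2.5]. For a $\nu$-barrier, [18, Theorem 2.3.4] gives

$$x+u\in\Omega\ \text{ and }\ x-u\in\Omega\quad\Longrightarrow\quad\|u\|_x\le4\nu+1. \tag{2.2}$$

By (2.1), a curve from $x$ that leaves the compact set $\{y:\|y-x\|_x\le1/2\}$ has length at least $1/4$. Hence $d_F$ is complete. By the Hopf–Rinow theorem, closed balls are compact and any two points are joined by a shortest curve.

**Definition 2.2** *A self-concordant function $F$ is a* Hadamard function *if $(\Omega,d_F)$ is a CAT(0) space, that is, if any $x,y$ have a midpoint $m$ such that*

$$d_F^2(z,m)\le\tfrac12d_F^2(z,x)+\tfrac12d_F^2(z,y)-\tfrac14d_F^2(x,y)\quad\text{for all }z. \tag{2.3}$$

*A* Hadamard barrier *is a Hadamard function with a finite parameter.*

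For smooth $F$ this means that the sectional curvature is nonpositive, so that $(\Omega,D^2F)$ is a Hadamard manifold [3, II.1A.6 and II.4.1]. We need two further facts.

**Proposition 2.1** *In a complete CAT(0) space:*

**a.** *For every isometry $\gamma$, the function $x\mapsto d(x,\gamma x)$ is convex along geodesics.*

**b.** *If the space is a topological manifold, every geodesic segment extends to a complete line. Hence every bounded convex function is constant.*

**Proof.** See [3], II.6.2, II.5.8 and II.5.12. ∎

For a symmetric trilinear form $C$ on a Euclidean space, let $|C|$ be the supremum of $|C(u,v,w)|$ over unit vectors. Let $C_{uv}$ be the vector representing $C(u,v,\cdot)$, and put

$$Q_C(u,v)=\langle C_{uu},C_{vv}\rangle-|C_{uv}|^2 .$$

The sectional curvature of a smooth Hessian metric on an orthonormal pair $u,v$ is (see [24])

$$\sec(u,v)=-\tfrac14\,Q_{D^3F}(u,v). \tag{2.4}$$

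**Definition 2.3** *$F$ is* tame *if the map $x\mapsto D^2F(x)$ is definable in some o-minimal expansion of the real field.*

Functions built from semialgebraic functions, $\exp$ and $\log$ are tame [25]. So is the universal barrier of a semialgebraic set [5]. A bounded definable function of one variable has one-sided limits, and the pointwise limit of a definable family is definable [7]. Every o-minimal structure has an o-minimal expansion, its Pfaffian closure, that contains $\exp$ and is closed under taking primitives of continuous functions of one variable [23].

## 3 Existence of Hadamard Functions

We compose a convex exhaustion with a rapidly growing function. The idea is in the spirit of the warped products of Bishop and O'Neill [2] and of Kähler constructions such as [12, 21].

### 3.1 A Curvature Estimate

Let $\rho$ be smooth with $h=D^2\rho\succ0$. Let $p=|d\rho|$ and $\tau=|D^3\rho|$, both measured in $h$. Let $\chi$ be a smooth function of one variable with $\chi',\chi''>0$, and put

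$$N=\chi''/\chi',\qquad\kappa=N'/N,$$

evaluated at $\rho$. The Hessian of $\chi(\rho)$ is $g=\chi'\,(h+N\,d\rho^2)$.

**Lemma 3.1** *Suppose that at some point $p>0$, $\kappa>0$ and*

$$\min\{N,\kappa\}\ge100\,(\tau/p+\tau^2). \tag{3.1}$$

*Then all sectional curvatures of $g$ at that point are negative. Moreover, in the metric $g$,*

$$|D^3\chi(\rho)|\le(4+\kappa/N)\sqrt{N/\chi'},\qquad|d\rho|^{-2}=\chi'\,(N+p^{-2}). \tag{3.2}$$

**Proof.** We work with the inner product $\hat g=h+N\,d\rho^2$. Let $q=\sqrt{1+Np^2}$, let $H=\ker d\rho$, and let $\Pi$ be the orthogonal projection on $H$. Let $E$ be the unit normal to $H$ with $d\rho(E)>0$, and $\omega=\hat g(E,\cdot)$. With $h_H=h(\Pi\cdot,\Pi\cdot)$ we have

$$d\rho=(p/q)\,\omega,\qquad h=h_H+q^{-2}\omega^2 .$$

This gives the second formula in (3.2). As cubic polynomials,

$$D^3\chi(\rho)=\chi'\left[D^3\rho+3N\,d\rho\,h+(N^2+N')\,d\rho^3\right].$$

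Therefore $C:=\dfrac{q}{Np\,\chi'}\,D^3\chi(\rho)$ satisfies

$$C=(1+\beta)\,\omega^3+3\,\omega\,h_H+S+R,\qquad\beta=\frac{2+\kappa p^2}{1+Np^2},$$

where $S=\frac{q}{Np}D^3\rho(\Pi\cdot,\Pi\cdot,\Pi\cdot)$ and $S+R=\frac q{Np}D^3\rho$. The number $\beta$ lies between $2$ and $\kappa/N$.

For a unit vector $u$, the vectors $u$ and $\Pi u$ have $h$-norm at most $1$, and $u-\Pi u$ has $h$-norm at most $1/q$. Hence, by (3.1),

$$|S|\le\frac{\tau}{Np}+\frac{\tau}{\sqrt N}\le0.11,\qquad|R|\le\frac{3\tau}{Np}\le0.03 .$$

Put $C^0=\omega^3+3\omega h_H+S$. Then $|C^0|\le\sqrt2+0.11<1.6$ and $C^0(E,\cdot,\cdot)=\hat g$.

Every plane has an orthonormal basis $u=aE+bU$, $v$, where $v\in H$, $U\in H$, $U\perp v$ and $a^2+b^2=1$. Here $U$ is a unit vector if $b\ne0$. Since $C^0_{Ez}=z$ for all $z$,

$$C^0_{uu}=a^2E+2abU+b^2C^0_{UU},\qquad C^0_{uv}=av+bC^0_{Uv}.$$

By the symmetry of $C^0$, the terms containing $a$ cancel in $Q_{C^0}(u,v)$. Thus

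$$Q_{C^0}(u,v)=b^2\bigl(1+Q_S(U,v)\bigr)\ge b^2(1-2|S|^2)\ge b^2/2 .$$

Adding $R$ changes $Q$ by at most $4|C^0||R|+2|R|^2\le7|R|$. Adding $\beta\omega^3$ afterwards changes only $C_{uu}$, by the vector $\beta a^2E$. It therefore increases $Q$ by $\beta a^2(1+R(E,v,v))\ge\beta a^2/2$. Altogether,

$$Q_C(u,v)\ge\frac{b^2+\beta a^2}{2}-\frac{21\tau}{Np}\ge\frac{\min\{N,\kappa\}}{N}\left(\frac12-\frac{21}{100}\right)>0 .$$

By (2.4) the curvature is negative.

Finally, $|C|\le2+\beta\le4+\kappa/N$. The $g$-norm of $D^3\chi(\rho)$ is $(\chi')^{-1/2}(Np/q)|C|$, and $Np/q\le\sqrt N$. ∎

### 3.2 The General Case

A *central path* of $\phi$ is a curve $x(t)$, $t\ge0$, with $d\phi(x(t))=-tc$ for a fixed linear form $c\ne0$. It is *$(1+\varepsilon)$-geodesic* if each of its arcs has length at most $1+\varepsilon$ times the distance between its ends.

**Theorem 3.1** *Let $\Omega\subset\mathbb R^n$ be any open convex set, $o\in\Omega$ and $\varepsilon>0$. There is a $C^\infty$ self-concordant function $\phi$ on $\Omega$, with minimum at $o$, such that:*

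**a.** *$(\Omega,D^2\phi)$ is a Hadamard manifold, with negative sectional curvature at every point other than $o$.*

**b.** *Every central path of $\phi$ is $(1+\varepsilon)$-geodesic.*

**Proof.** Start from any smooth convex $F$ that tends to $+\infty$ at $\partial\Omega$ and satisfies $|D^3F(u,v,w)|\le2\|u\|_x\|v\|_x\|w\|_x$. Its Hessian may be degenerate. One choice is the universal barrier [14, Theorem 2.5.1] of the quotient of $\Omega$ by its lineality space, with $F=0$ if $\Omega=\mathbb R^n$.

Let $T$ be the Taylor polynomial of degree three of $F$ at $o$. Let $\zeta$ be a compactly supported smooth function equal to $1$ near $o$. If $\Omega$ is bounded, we may take $\zeta=1$ on $\Omega$. Choose $M$ so large that

$$\rho=F-\zeta T+M|x-o|^2$$

satisfies $D^2\rho\succeq D^2F+I$. The sublevel sets of $\rho$ are compact, and $\rho$, $d\rho$ and $D^3\rho$ vanish at $o$. Hence $\tau\le c_0\min\{1,|x-o|\}$ for some constant $c_0$.

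We next bound $p$ from below. For a Euclidean unit vector $e$, let $\varphi(t)=\rho(o+te)$. Then $\varphi'(t)\ge t$ and $(\sqrt{\varphi''})'\le(c_0/2)\varphi''$, so

$$\sqrt{\varphi''(t)}\le\sqrt{\varphi''(0)}+(c_0/2)\,\varphi'(t).$$

Since $p\ge\varphi'/\sqrt{\varphi''}$, there is a constant $c_1$ with

$$1/p\le c_0/2+c_1/|x-o|. \tag{3.3}$$

So $\tau/p+\tau^2$ is bounded on $\Omega\setminus\{o\}$. For $L>0$ define

$$\phi=4\exp\left(e^{L\rho}\right). \tag{3.4}$$

**a.** For $\chi(r)=\exp(e^{Lr})$ and $r\ge0$ we have

$$N=L(1+e^{Lr}),\qquad\kappa\ge L/2,\qquad\kappa/N\le1/4,\qquad N/\chi'\le2/e .$$

For large $L$, condition (3.1) holds on $\Omega\setminus\{o\}$, so the curvature is negative there. At $o$ the third derivative of $\phi$ vanishes, and so does the curvature. By (3.2), $|D^3\chi(\rho)|\le4$. Thus $\phi=4\chi(\rho)$ is self-concordant, and its metric is complete.

**b.** A central path satisfies $\dot x=t^{-1}\operatorname{grad}\phi$ for $t>0$, so it crosses the level sets of $\rho$ orthogonally. Let $p_-(r)$ and $p_+(r)$ be the minimum and maximum of $p$ on $\{\rho=r\}$. By (3.2), the arc of the path between the levels $r_1<r_2$ has length at most

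$$2\int_{r_1}^{r_2}\sqrt{\chi'\,(N+p_-^{-2})}\,dr .$$

Any curve joining these levels has length at least the same integral with $p_+$ in place of $p_-$. The squared ratio of the integrands is at most

$$\min\{p_+^2/p_-^2,\ 1+1/(Lp_-^2)\}.$$

Since $p^2/(2\rho)\to1$ at $o$, the first term is at most $1+\varepsilon$ for $r\le r_0$, where $r_0>0$ does not depend on $L$. For $r\ge r_0$, (3.3) bounds $p_-$ from below, so the second term is at most $1+\varepsilon$ when $L$ is large. ∎

**Remark 3.1** If $\Omega$ is bounded, the exceptional point cannot be removed. For any smooth self-concordant $\phi$, the ellipsoid $\{y:\|y-x\|_x<1\}$ lies in $\Omega$. So $\det D^2\phi$ tends to $+\infty$ at the boundary and attains a minimum. There $C=D^3\phi$ satisfies $\sum_iC_{e_ie_i}=0$ in an orthonormal basis. Hence $\sum_{i,j}Q_C(e_i,e_j)\le0$, and some sectional curvature is nonnegative.

### 3.3 The Strongly Convex Case

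By (3.2) and (3.3), the function (3.4) has no finite parameter. When the boundary is curved in every direction, a slower $\chi$ suffices.

We fix an even smooth function $\theta''$ of integral one that is positive on $(-1/8,1/8)$ and zero elsewhere. We choose it definable with $\exp$. Its second primitive $\theta$ is normalized by $\theta(s)=\max\{s,0\}$ for $|s|\ge1/8$.

**Theorem 3.2** *A bounded open convex set $\Omega$ with $C^\infty$ boundary of positive Gauss curvature has a $C^\infty$ Hadamard barrier. If $\Omega$ is definable in an o-minimal structure, the barrier can be chosen tame.*

**Proof.** Let $\mu$ be the gauge of $\Omega$ about an interior point $o$. Away from $o$, the function $\mu^2$ is smooth with positive definite Hessian. Let $\rho_0=1/2+\delta|x-o|^2$, with $\delta>0$ so small that $\rho_0\le5/8$ on $\Omega$, and put

$$\rho=\rho_0+\theta(\mu^2-\rho_0).$$

Then $\rho$ is smooth on $\bar\Omega$ with $D^2\rho\succ0$. It equals $\rho_0$ near $o$ and $\mu^2$ near $\partial\Omega$, and it maps $\Omega$ onto $[1/2,1)$. By compactness, $100(\tau/p+\tau^2)\le L$ on $\Omega\setminus\{o\}$ for some $L\ge1$.

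Define $\chi$ on $[1/2,1)$ by $\chi'=\exp\int N$, where

$$N(r)=e^{-L(1-r)}\left(Le^L+\frac1{1-r}\right).$$

Then $N\ge L$ and $L\le\kappa\le L+1/(1-r)$, so Lemma 3.1 applies off $o$. The difference $N-1/(1-r)$ is bounded. Hence $N$ and $\chi'$ are both comparable to $1/(1-r)$, the ratio $\kappa/N$ is bounded, and $\chi(r)\to+\infty$ as $r\to1$.

By (3.2), $|D^3\chi(\rho)|$ is bounded, and so is $|d\chi(\rho)|^2\le\chi'/N$. Thus a constant multiple of $\chi(\rho)$ is a Hadamard barrier. If $\Omega$ is definable, every function used is definable in the Pfaffian closure. ∎

## 4 Rigidity of Hadamard Barriers

We now study what a finite parameter forces on the boundary. We magnify the set along a ruling, as in Benzécri's rescaling method [1]. We then make the limit barrier symmetric and read off the obstruction.### 4.1 Limits of Barriers

Let $A_s$, $s>0$, be a semialgebraic family of invertible affine maps, and let $\Omega_s=A_s^{-1}\Omega$. For an open convex set $\Omega_0$, we write $\Omega_s\to\Omega_0$ if the following two conditions hold:

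- Every compact subset of $\Omega_0$ lies in $\Omega_s$ for all small $s$.
- Every point that lies in $\Omega_s$ for arbitrarily small $s$ belongs to $\bar\Omega_0$.

**Lemma 4.1** *Let $F$ be a tame Hadamard $\nu$-barrier on $\Omega$. Suppose that $\Omega_s\to\Omega_0$ and that $\Omega_0$ contains no line. Then, as $s\to0$, $D^2(F\circ A_s)$ converges locally uniformly to the Hessian of a tame Hadamard $\nu$-barrier on $\Omega_0$.*

**Proof.** Each $F_s=F\circ A_s$ is a Hadamard $\nu$-barrier on $\Omega_s$. On a compact subset of $\Omega_0$, for small $s$, the Hessians are bounded by (2.2) and equicontinuous by (2.1). They converge pointwise by definability, hence locally uniformly. The limit is definable, as is $\Omega_0$.

The gradients are locally bounded as well. So, along a subsequence and up to constants, $F_s$ converges in $C^2_{loc}$ to a function $F_0$.

If $\|u\|_x<1$ for $F_0$, then $x+u\in\Omega_s$ for small $s$, and so $x+u\in\bar\Omega_0$. The set of these points $x+u$ is open, so it lies in $\Omega_0$. As $\Omega_0$ contains no line, $D^2F_0\succ0$. The inequalities of Definition 2.1 pass to the limit, so $F_0$ is a $\nu$-barrier.

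Closed $d_{F_0}$-balls are compact, and on each of them the metric tensors converge uniformly. Hence, for small $s$, the $d_{F_s}$-geodesics between points of a given compact set stay in one large ball. It follows that $d_{F_s}\to d_{F_0}$ uniformly on compact sets and that midpoints converge along a subsequence. Therefore (2.3) passes to the limit. ∎

### 4.2 The Model Domain

Let $G\subset\mathbb R^m$ be open, bounded and convex. Let $M(t)$ be a symmetric $k\times k$ matrix, $k\ge1$, that depends affinely on $t$ and is positive definite on $G$. The set

$$\mathcal M=\{(y,w,t)\in\mathbb R\times\mathbb R^k\times G:\ y>w^TM(t)^{-1}w\} \tag{4.1}$$

is open and convex, and it contains no line.

**Proposition 4.1** *If $\mathcal M$ has a tame Hadamard barrier, then $M$ is constant.*

**Proof.** Put $\eta=y-w^TM^{-1}w$ and $v=M^{-1}w$. For $s>0$ and $c\in\mathbb R^k$, consider the affine maps

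$$\delta_s(y,w,t)=(s^2y,\,sw,\,t),$$

$$\gamma_c(y,w,t)=\bigl(y+2c^Tw+c^TM(t)c,\ w+M(t)c,\ t\bigr).$$

They send $(\eta,v,t)$ to $(s^2\eta,sv,t)$ and to $(\eta,v+c,t)$, respectively. So they preserve $\mathcal M$, the maps $\gamma_c$ commute, and $\delta_s\gamma_c\delta_s^{-1}=\gamma_{sc}$.

*Step 1: an invariant metric.* We take successive limits, as in the proof of Borel's fixed point theorem. Apply Lemma 4.1 with $A_s=\gamma_{e_j/s}$ for $j=1,\dots,k$ in turn, and then with $A_s=\delta_s$. Each limit exists along the whole one-parameter group, so it is invariant under that group. The commutation relations show that earlier invariances are kept. We obtain a Hadamard $\nu$-barrier whose Hessian metric $g$ is invariant under all $\gamma_c$ and $\delta_s$.

*Step 2: the form of the metric.* Two $\nu$-barriers with Hessian $g$ differ by an affine function. Modulo constants, these barriers form a nonempty compact convex set, on which $\gamma_c$ and $\delta_s$ act affinely. Apply the Markov–Kakutani theorem first to the $\gamma_c$, and then to the $\delta_s$ acting on the fixed set of the $\gamma_c$. This gives a barrier $F$ with Hessian $g$ such that all the functions $F\circ\gamma_c-F$ and $F\circ\delta_s-F$ are constant.

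These constants define a continuous homomorphism into $\mathbb R$. It vanishes on $\gamma_c$, because $\gamma_c$ is conjugate to $\gamma_{2c}$. Hence

$$F=-a\log\eta+\psi(t)$$

for a constant $a$ and a $C^2$ function $\psi$. Since $M$ is affine, the Hessian of $w^TM^{-1}w$ in the variables $(w,t)$ is $2\,dv^TM\,dv$. Therefore

$$g=a\,\frac{d\eta^2}{\eta^2}+\frac{2a}{\eta}\,dv^TM(t)\,dv+D^2\psi(t), \tag{4.2}$$

and $a>0$.

*Step 3: convexity.* Fix $c$. By Proposition 2.1, **a**, the function

$$\lim_{s\downarrow0}\frac{d_F(x,\gamma_{sc}x)}{s}=\sqrt{2a\,c^TM(t)c/\eta}$$

is convex along geodesics. By (4.2), the retraction $(\eta,v,t)\mapsto(1,0,t)$ does not increase lengths. Geodesics are unique, so the closed set $\{\eta=1,\ v=0\}$ is geodesically convex. It is thus a complete CAT(0) space homeomorphic to $G$.

On this set the function above is bounded, because $G$ is bounded. By Proposition 2.1, **b**, it is constant. Hence $c^TM(t)c$ does not depend on $t$, for every $c$. ∎

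### 4.3 The Cylinder Theorem

We make two assumptions.

**Assumption A.** $\Omega$ is bounded and has a tame Hadamard barrier.

**Assumption B.** $\Sigma$ is a connected, relatively open subset of $\partial\Omega$. It is a $C^3$ hypersurface whose second fundamental form has constant rank $k$.

We call $\Sigma$ *cylindrical* if the kernel of its second fundamental form is the same subspace of $\mathbb R^n$ at all its points. Locally, $\Sigma$ is then the product of a piece of $\mathbb R^{n-1-k}$ with a hypersurface of positive Gauss curvature in $\mathbb R^{k+1}$, or a piece of a hyperplane if $k=0$. The next result recalls the cylinder theorem of Hartman and Nirenberg [10]. Here the rulings are bounded, and the completeness that forces them to be parallel comes from the barrier metric.

**Theorem 4.1** *Under Assumptions A and B, $\Sigma$ is cylindrical.*

**Proof.** The cases $k=0$ and $k=n-1$ are trivial, so let $k\ge1$ and $m=n-1-k\ge1$. It suffices to show that the kernel is locally constant.

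*Step 1: the faces.* By the constant rank theorem, after shrinking $\Sigma$, the inner unit normal has the form $e\circ\pi$. Here $\pi$ is a $C^2$ submersion of $\Sigma$ onto an open ball of $\mathbb R^k$, with a $C^2$ section $\sigma$, and $e$ is a $C^2$ immersion into the unit sphere. Put

$$\ell_c(x)=\langle e(c),x-\sigma(c)\rangle,\qquad G_c=\{x\in\bar\Omega:\ell_c(x)=0\},\qquad M_c(x)=\tfrac12\bigl(\partial_i\partial_j\ell_c(x)\bigr)_{ij},$$

where $\partial_i=\partial/\partial c_i$. Then $\ell_c\ge0$ on $\bar\Omega$, and $G_c$ contains $\pi^{-1}(c)$.

For $x\in G_c$, the function $c'\mapsto\ell_{c'}(x)$ has a minimum at $c$. So $\partial_i\ell_c(x)=0$ for all $i$, and $M_c(x)\succeq0$. Thus $G_c$ lies in an affine subspace with direction

$$T_c=\operatorname{span}\{e,\partial_1e,\dots,\partial_ke\}^\perp,$$

which has dimension $m$. The fiber $\pi^{-1}(c)$ also has dimension $m$. Hence $G_c$ has dimension $m$, and $T_c$ is the kernel of the second fundamental form along the fiber.

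Differentiating $\partial_i\ell_c(\sigma(c))=0$ gives $2M_c(\sigma(c))_{ij}=-\langle\partial_ie,\partial_j\sigma\rangle$. This is the second fundamental form on a complement of its kernel, so it is nondegenerate. As $M_c$ is affine in $x$ and positive semidefinite on $G_c$, it is positive definite on the relative interior of $G_c$.

*Step 2: magnification.* The map $c\mapsto G_c$ has closed graph and uniformly bounded values. It is therefore continuous at a dense set of parameters [9], [19, Theorem 5.55]. Fix such a parameter and call it $0$.

Choose affine coordinates $(y,w,t)$ with $y=\ell_0$ and $w_i=-\frac12\partial_i\ell_0$. The relative interior of $G_0$ is then $\{(0,0)\}\times G$, with $G\subset\mathbb R^m$ open, bounded and convex. Put $M(t)=M_0(0,0,t)$. Uniformly for bounded $x$,

$$\ell_c=y-2c^Tw+c^TM_0c+o(|c|^2),\qquad\nabla_c\ell_c=-2w+2M_0c+o(|c|). \tag{4.3}$$

We claim that $\Omega_s=\delta_s^{-1}\Omega$ converges to the domain $\mathcal M$ of (4.1).

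Suppose that $x=(y,w,t)$ lies in $\Omega_s$ for arbitrarily small $s$. Since $\delta_sx\to(0,0,t)$, we have $t\in\bar G$. Passing to the limit in $s^{-2}\ell_{sc}(\delta_sx)\ge0$ gives

$$y-2c^Tw+c^TM(t)c\ge0\quad\text{for all }c\in\mathbb R^k .$$

These conditions define a closed convex set with interior $\mathcal M$. So $x\in\bar{\mathcal M}$.

Conversely, fix $c\in\mathbb R^k$ and $t\in G$. By continuity of the faces at $0$, there are points $x_s=(y_s,w_s,t_s)\in G_{sc}$ tending to $(0,0,t)$. At $x_s$ and at the parameter $sc$, both left sides of (4.3) vanish. Hence

$$w_s=sM(t)c+o(s),\qquad y_s=s^2c^TM(t)c+o(s^2).$$

So the points $\delta_s^{-1}x_s\in\bar\Omega_s$ tend to $(c^TM(t)c,\,M(t)c,\,t)$. As $c$ varies, these limits fill the paraboloid $y=w^TM(t)^{-1}w$, whose convex hull contains the slice of $\mathcal M$ over $t$. Thus every point of $\mathcal M$ is a limit of points of $\bar\Omega_s$. Surrounding a point of $\mathcal M$ by a simplex in $\mathcal M$ shows that some neighborhood of it lies in $\Omega_s$ for all small $s$. This proves the claim.

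*Step 3: conclusion.* By Lemma 4.1, $\mathcal M$ has a tame Hadamard barrier. By Proposition 4.1, $M$ is constant. This says that $\partial_i\partial_je(c)\perp T_c$ at the chosen parameter. By density and continuity, the same holds for every $c$.

So the derivatives of the $C^1$ frame $e,\partial_1e,\dots,\partial_ke$ lie in the span of that frame. The span is therefore constant, and so is $T_c$. ∎

For smooth definable germs, no further local restriction holds.

**Corollary 4.1** *Let $\Sigma$ be a germ of a $C^\infty$ convex hypersurface, definable in an o-minimal structure, whose second fundamental form has constant rank $k$. Then $\Sigma$ occurs in the boundary of a bounded open convex set with a tame Hadamard barrier if and only if it is cylindrical.*

**Proof.** Necessity is Theorem 4.1. For sufficiency with $k=0$, take a cube with its logarithmic barrier.

If $k\ge1$, write $\Sigma$ as $\{y=\varphi(w)\}\times\mathbb R^m$ near the origin, with $\varphi(0)=0$, $d\varphi(0)=0$ and $D^2\varphi\succ0$. Using a definable cutoff, replace $\varphi$ outside a small ball by its quadratic Taylor polynomial. For a small enough ball this keeps $D^2\varphi\succ0$. The set

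$$B=\{(y,w):\varphi(w)-y+2\theta(y-1)<0\}$$

is bounded, convex and definable. The Hessian of its defining function degenerates only in the direction $\partial_y$, and only where the derivative in that direction is $\pm1$. So $\partial B$ has positive Gauss curvature. By Theorem 3.2, $B$ has a tame Hadamard barrier, and hence so does $B\times(-1,1)^m$. ∎

### 4.4 Second Order Cone and Semidefinite Constraints

**Corollary 4.2** *Let $A(x)=A_0+x_1A_1+\dots+x_nA_n$, with real symmetric matrices of order $r<n$. Suppose that $\Omega=\{x:A(x)\succ0\}$ is nonempty and bounded and that $\det A(x)$ is irreducible. Then $\Omega$ has no tame Hadamard barrier.*

**Proof.** Let $P=\det A$. Since $P$ is irreducible, the set $\{P=0,\ dP=0\}$ has dimension at most $n-2$. So $\partial\Omega$ contains a smooth piece $\Sigma$ that satisfies Assumption B and on which $dP\ne0$.

On $\Sigma$ the matrix $A(x)$ has a one-dimensional kernel $\mathbb Rz$, which varies smoothly. The normal to $\Sigma$ is proportional to $(z^TA_iz)_{i=1}^n$. Thus the Gauss map factors through $\mathbb{RP}^{r-1}$ and has rank at most $r-1<n-1$.

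If a tame Hadamard barrier existed, Theorem 4.1 would give a fixed vector $u\ne0$ tangent to $\Sigma$ everywhere. Then $\partial_uP$ would vanish on $\Sigma$, so $P$ would divide $\partial_uP$. This forces $\partial_uP=0$. But $\Omega$ is a connected component of $\{P\ne0\}$, so it would contain a line. ∎

By Bertini's theorem, the irreducibility hypothesis holds for generic data.

**Example 4.1** *(Second order cone).* Let $n\ge3$. The rulings of the cone $\{x_n=|(x_1,\dots,x_{n-1})|\}$ pass through its apex, so they are not parallel. Hence no bounded convex set whose boundary contains an open piece of this cone has a tame Hadamard barrier. This includes the truncated cone $\{|(x_1,x_2)|<x_3<1\}$ in $\mathbb R^3$.

**Example 4.2** *(Density matrices).* The set $\{Y\succ0:\operatorname{Tr}Y=1\}$ has dimension $r(r+1)/2-1$, which exceeds $r$ for $r\ge3$. Its determinant is a dehomogenization of the irreducible symmetric determinant. So it has no tame Hadamard barrier.

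**Example 4.3** *(Correlation matrices).* The set $\{Y\succ0:Y_{ii}=1\}$ of the max-cut relaxation has dimension $r(r-1)/2$, which exceeds $r$ for $r\ge4$. Write $\det Y=\det Y'-b^T\operatorname{adj}(Y')\,b$, where $Y'$ is the leading block of order $r-1$. As a polynomial in $b$, this is a quadric of rank $r\ge3$, hence irreducible over the rational functions of $Y'$. Its coefficients have no common factor, since the $i$-th diagonal cofactor of $Y'$ does not involve row $i$. By Gauss's lemma $\det Y$ is irreducible, and again there is no tame Hadamard barrier.

**Remark 4.1** Boundedness cannot be dropped from Theorem 4.1, as the semidefinite cone shows. Neither can the finiteness of the parameter. On any bounded spectrahedron, (3.4) with $F=-\log\det A$ and $\zeta=1$ gives the tame Hadamard function

$$4\exp\left(e^{q(x)}\det A(x)^{-L}\right),$$

where $q$ is a polynomial of degree at most three.

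## 5 The Proximal Method on an Arbitrary Convex Set

By Theorem 3.1, the iteration (1.2) is available on a Hadamard manifold for every $X$. An objective that is convex in the usual sense need not be geodesically convex there. The method reaches the optimal value nevertheless, with no interior solution required. The proof uses the Bregman distance as a Lyapunov function, as is done for Hessian gradient flows [20].

**Theorem 5.1** *Let $d=d_\phi$, with $\phi$ as in Theorem 3.1. Let $f:X\to\mathbb R$ be continuous, bounded below and convex in the usual sense. If $\inf_k\lambda_k>0$ and $\sum_k1/\lambda_k=+\infty$, then the iterates (1.2) exist and $f(x^k)\to\inf_Xf$. In particular, every cluster point in $X$ solves (1.1).*

**Proof.** The iterates exist because closed balls are compact. With $d_k=d(x^k,x^{k-1})$ we have $f(x^k)+\lambda_kd_k^2/2\le f(x^{k-1})$. So the values do not increase, and $\sum d_k^2<\infty$.

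Suppose that $f(x^k)\ge f(z)+\delta$ for all $k$, for some $z\in\Omega$ and $\delta>0$. Put

$$V(x)=\tfrac14+\phi(z)-\phi(x)-d\phi(x)(z-x).$$

For $\varphi(t)=\phi(z+t(x-z))$ we have $V(x)=\frac14+\int_0^1t\varphi''\,dt$. Self-concordance gives

$$(t^2\sqrt{\varphi''})'\le2t\sqrt{\varphi''}+t^2\varphi''\le t+2t\varphi''$$

on $[0,1]$. Integrating, we get $\|x-z\|_x\le2V(x)$.

Let $\gamma:[0,1]\to\Omega$ be the geodesic from $x^k$ to $x^{k-1}$, and let $v=V\circ\gamma$. Then $v'=D^2\phi(\dot\gamma,\gamma-z)$. The optimality of $x^k$ along the straight segment towards $z$, together with the convexity of $f$, gives

$$\lambda_kv'(0)\ge f(x^k)-f(z)\ge\delta .$$

The geodesic equation is $D^2\phi(\ddot\gamma,\cdot)=-\frac12D^3\phi(\dot\gamma,\dot\gamma,\cdot)$. Hence

$$v''=d_k^2+\tfrac12D^3\phi(\dot\gamma,\dot\gamma,\gamma-z)\ge-2d_k^2\,v .$$

Let $\alpha_k=\sqrt2\,d_k$, which is at most $1$ for all $k\ge k_0$. Variation of constants gives

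$$V(x^{k-1})\ge V(x^k)\cos\alpha_k+v'(0)\frac{\sin\alpha_k}{\alpha_k}\ge V(x^k)\cos\alpha_k+\frac{\delta}{2\lambda_k}.$$

Multiply by $\prod_{k_0\le j<k}\cos\alpha_j$ and sum over $k\ge k_0$. These products are bounded below by a positive constant, because $\sum\alpha_j^2<\infty$. The sum telescopes and yields $\sum1/\lambda_k<\infty$, a contradiction. ∎

## 6 Conclusion

Every convex constraint with nonempty interior can be absorbed into a Hadamard metric given by a self-concordant function. For tame barriers on bounded sets, a finite parameter is possible only if the $C^3$ boundary pieces of constant rank are cylindrical. The function (3.4) grows doubly exponentially in $\rho$, and we claim no complexity bound for it.

Two questions remain open. We do not know whether Theorem 4.1 holds without tameness, which is used only to make the limits in Lemma 4.1 exist along whole one-parameter groups. We also do not know whether every polytope has a Hadamard barrier, since Theorem 4.1 gives no obstruction in that case.
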